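# Local Convexity of the Implicit Lagrangian for Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit Lagrangian turns a complementarity problem over a closed convex cone into an unconstrained problem with a parameter $\alpha>1$. Peng and Yuan showed that its Hessian is positive definite at a solution satisfying a strict complementarity condition and a rank condition. We replace these hypotheses by a necessary and sufficient condition. For any closed convex cone and any mapping with locally Lipschitz Jacobian, we find the exact modulus of convexity near a solution, taken uniformly over small constant perturbations of the mapping. The modulus is positive exactly when $\alpha$ exceeds a threshold. The threshold is finite if and only if a function built from the Jacobian and the curvatures of the cone and its dual is positive away from the origin. If this function takes a negative value, no $\alpha$ gives even quasiconvexity in the uniform sense. For polyhedral, second-order and semidefinite cones, the modulus is the least eigenvalue of one explicit matrix.

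## 1. Introduction

Let $X\subset R^n$ be a closed convex cone with dual cone $X^*$, and let $F:R^n\to R^n$. The generalized complementarity problem $GCP(X,F)$ asks for a point $x^*$ with

$$x^*\in X,\qquad F(x^*)\in X^*,\qquad \langle x^*,F(x^*)\rangle=0. \tag{1.1}$$

It includes the nonlinear complementarity problem (NCP), where $X=R^n_+$, and its second-order cone and semidefinite analogues. Write $P$ for the projection onto $X$. For $\alpha>1$ put

$$\psi_\alpha(x,y)=\langle x,y\rangle+\frac1{2\alpha}\left(\|P(x-\alpha y)\|^2-\|x\|^2+\|P_{X^*}(y-\alpha x)\|^2-\|y\|^2\right). \tag{1.2}$$

The *implicit Lagrangian* is $M(x,\alpha)=\psi_\alpha(x,F(x))$. It was introduced for the NCP by Mangasarian and Solodov [6]. Peng and Yuan [10] extended it to convex cones and to the metric of any symmetric positive definite matrix $G$. It is nonnegative, and its zeros are the solutions of (1.1). Its counterpart for variational inequalities is the D-gap function [9], [14].

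The local theorem of Peng and Yuan [10, Theorem 3.2] assumes a generalized strict complementarity condition and a rank condition. Under these, $\nabla^2M(x^*,\alpha)$ is positive definite, and so $x^*$ is a strict local minimizer. The first hypothesis excludes degenerate solutions, and it also excludes curvature. For a second-order cone of dimension at least three, it fails whenever $x^*$ and $F(x^*)$ are both nonzero.

Other work has given further sufficient conditions. Peng [8] proved convexity under assumptions of strong monotonicity type. Sun, Fukushima and Qi [13] introduced a computable generalized Hessian of the D-gap function, and showed that it is positive definite at a solution if $F'(x^*)$ is positive definite and the parameters are suitably chosen. Box constraints were studied in [4]. Li, Meng and Yang [5] obtained Kurdyka–Łojasiewicz inequalities, which are weaker than strong convexity, under a restricted strong monotonicity condition. We know of no earlier necessary and sufficient condition for local strong convexity that covers degenerate solutions.

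The purpose of this paper is to give such a condition for every closed convex cone, when $F'$ is Lipschitz near $x^*$. The property characterized is strong convexity that persists when $F$ is replaced by $F-q$ with $q$ small. It holds for some $\alpha$ if and only if

$$2\langle d,F'(x^*)d\rangle+\kappa(d)+\kappa^*(F'(x^*)d)>0\qquad\text{for all }d\ne0, \tag{1.3}$$

where $\kappa,\kappa^*\ge0$ measure the curvature of $X$ and $X^*$. We also find the exact modulus and the exact range of $\alpha$, and we determine when all $\alpha>1$ and all $G$ work. For the single function $M$, without perturbations, (1.3) is sufficient but not always necessary. We prove its necessity for large $\alpha$ for polyhedral, second-order and semidefinite cones, under a strict feasibility condition.

The matrices used below are of the kind introduced in [13]. The functions $\kappa,\kappa^*$ are modelled on the quadratic bundles of Rockafellar [11], who characterized local strong convexity of the ordinary augmented Lagrangian. They are also related to the derivatives of Gfrerer and Outrata [3].

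Section 2 describes the second derivatives of $\psi_\alpha$. Section 3 contains the main results, and Section 4 gives examples.

## 2. Preliminaries

Throughout, $X$ is a closed convex cone, not necessarily solid or pointed, and $x^*$ solves (1.1). Unless stated otherwise, $F'$ exists near $x^*$ and is Lipschitz there with constant $\ell$. We write

$$A=F'(x^*),\qquad z^*=x^*-F(x^*),\qquad M_q(x)=\psi_\alpha(x,F(x)-q).$$

The implicit Lagrangian for the metric $G=C^TC$ is obtained by applying (1.2) to $CX$, $Cx$ and $C^{-T}F$; see [10, (2.8)]. Our formulas are written for $G=I$ unless $G$ appears in them.

**Definition 2.1.** *Let $\mu\in R$. We call $M(\cdot,\alpha)$ stably $\mu$-convex at $x^*$ if there is $\epsilon>0$ such that $M_q-\frac\mu2\|\cdot\|^2$ is convex on the ball $B(x^*,\epsilon)$ whenever $\|q\|<\epsilon$. It is stably convex if this holds with $\mu=0$, and stably strongly convex if it holds with some $\mu>0$. It is stably quasiconvex if, for some $\epsilon>0$, all these $M_q$ are quasiconvex on $B(x^*,\epsilon)$.*

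We use the following standard facts [2].

- $p=P(z)$ if and only if $p\in X$, $p-z\in X^*$ and $\langle p,p-z\rangle=0$.
- $\operatorname{dist}(z,X)=\|P_{X^*}(-z)\|$.
- The gradients of $\frac12\|P(z)\|^2$ and $\frac12\operatorname{dist}^2(z,X)$ are $P(z)$ and $z-P(z)$.
- $P$ is differentiable almost everywhere, and each derivative is symmetric with $0\preceq P'(z)\preceq I$.

Let $\rho_\alpha(a,b)=\alpha\|a\|^2-2\langle a,b\rangle+\alpha\|b\|^2$, a positive definite form. Expanding the squares gives

$$2\langle p,r\rangle+\rho_\alpha(x-p,y-r)=2\langle x,y\rangle-\frac{\|x\|^2+\|y\|^2}{\alpha}+\alpha\Big\|x-\frac y\alpha-p\Big\|^2+\alpha\Big\|y-\frac x\alpha-r\Big\|^2. \tag{2.1}$$

Minimizing the right side, we get the slack variable form of the augmented Lagrangian behind (1.2):

$$\psi_\alpha(x,y)=\min_{p\in X,\ r\in X^*}\Big\{\langle p,r\rangle+\tfrac12\rho_\alpha(x-p,y-r)\Big\}. \tag{2.2}$$

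The minimum is attained at $p=P(x-y/\alpha)$ and $r=P_{X^*}(y-x/\alpha)$.

The next lemma relates derivatives of projections at different points and in different metrics.

**Lemma 2.1.** *Let $\lambda>0$, let $C$ be nonsingular, and let $\tilde P$ be the projection onto $CX$. Then*

$$T(z)=CP(z)+\lambda C^{-T}(z-P(z))$$

*is a bi-Lipschitz bijection of $R^n$, and $\tilde P\circ T=CP$. Moreover, $P$ is differentiable at $z$ if and only if $\tilde P$ is differentiable at $T(z)$. The derivatives $V$ and $\tilde V$ are related by*

$$\tilde V=CV\big(CV+\lambda C^{-T}(I-V)\big)^{-1}. \tag{2.3}$$

*Proof.* Since $(CX)^*=C^{-T}X^*$, the characterization of projections gives $\tilde P(T(z))=CP(z)$. In the same way, the Lipschitz map $w\mapsto C^{-1}\tilde P(w)+\lambda^{-1}C^T(w-\tilde P(w))$ is a two-sided inverse of $T$.

If $P'(z)=V$, then $T'(z)=CV+\lambda C^{-T}(I-V)$. This matrix is nonsingular because $T$ is bi-Lipschitz. So $T^{-1}$ is differentiable at $T(z)$, and the chain rule for $\tilde P=CP\circ T^{-1}$ gives (2.3). The converse follows by symmetry. $\square$

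For $C=I$ we write $T_\lambda$ for $T$, and $\varphi_\lambda(V)=V(V+\lambda(I-V))^{-1}$ for $\tilde V$. Note that $T_\lambda^{-1}=T_{1/\lambda}$.

To a pair $(x,y)$ we attach

$$z_1=T_{1/\alpha}(x-\alpha y),\qquad z_2=T_\alpha(x-y/\alpha),\qquad p_i=P(z_i),\qquad v_i=z_i-p_i. \tag{2.4}$$

Thus $p_1=P(x-\alpha y)$ and $p_2=P(x-y/\alpha)$, and the minimizer in (2.2) is $(p_2,-v_1)$. With $y=F(x)-q$, the map $(x,q)\mapsto(z_1,z_2)$ is a bi-Lipschitz bijection between neighborhoods of $(x^*,0)$ and $(z^*,z^*)$. Hence we may prescribe $z_1$ and $z_2$ independently near $z^*$.

For symmetric $V,W$ with eigenvalues in $[0,1]$, and $\alpha\ge1$, define

$$\begin{aligned}Q_\alpha(V,W;d,e)={}&2\langle d,e\rangle-\frac{\|d\|^2+\|e\|^2}\alpha+\frac1\alpha\langle\varphi_\alpha(V)(d-\alpha e),d-\alpha e\rangle\\&+\frac1\alpha\langle\varphi_\alpha(I-W)(e-\alpha d),e-\alpha d\rangle.\end{aligned} \tag{2.5}$$

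This expression is continuous in all its arguments.

**Lemma 2.2.** *Let $x$ be near $x^*$ and $y=F(x)-q$. Then*

$$\nabla M_q(x)=v_2-v_1+F'(x)^T(p_2-p_1). \tag{2.6}$$

*If $V=P'(z_1)$ and $W=P'(z_2)$ exist, then for every $d$,*

$$\limsup_{t\to0}\left|\frac{\langle\nabla M_q(x+td)-\nabla M_q(x),d\rangle}{t}-Q_\alpha(V,W;d,F'(x)d)\right|\le\ell\|p_2-p_1\|\,\|d\|^2. \tag{2.7}$$

*Proof.* We have

$$\psi_\alpha=\langle x,y\rangle-\frac{\|x\|^2+\|y\|^2}{2\alpha}+\frac1{2\alpha}\|P(x-\alpha y)\|^2+\frac\alpha2\operatorname{dist}^2(x-y/\alpha,X).$$

Differentiation gives $\nabla_x\psi_\alpha=v_2-v_1$ and $\nabla_y\psi_\alpha=p_2-p_1$, which proves (2.6).

By Lemma 2.1, $P'(x-\alpha y)=\varphi_\alpha(V)$ and $P'(x-y/\alpha)=\varphi_{1/\alpha}(W)=I-\varphi_\alpha(I-W)$. So $\nabla\psi_\alpha$ is differentiable at $(x,y)$, with quadratic form (2.5).

Put $w_t=(x+td,F(x+td)-q)$. The numerator in (2.7) equals

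$$\langle\nabla\psi_\alpha(w_t)-\nabla\psi_\alpha(w_0),(d,F'(x)d)\rangle+\langle\nabla_y\psi_\alpha(w_t),(F'(x+td)-F'(x))d\rangle.$$

After division by $t$, the first term tends to $Q_\alpha(V,W;d,F'(x)d)$. The second is then bounded in absolute value by $\ell\|\nabla_y\psi_\alpha(w_t)\|\|d\|^2$. $\square$

Define

$$\omega_V(p)=\sup_u\{2\langle p,u\rangle-\langle Vu,u\rangle\}-\|p\|^2.$$

This function is lower semicontinuous in $(V,p)$ and nonincreasing in $V$. It is $+\infty$ outside the range of $V$, and

$$\omega_V(Vu)=\langle Vu,(I-V)u\rangle=\omega_{I-V}((I-V)u)\ge0. \tag{2.8}$$

The following is a second-order analogue of (2.2).

**Lemma 2.3.** *For $\alpha>1$,*

$$Q_\alpha(V,W;d,e)=\min_{p,r}\{2\langle p,r\rangle+\omega_W(p)+\omega_{I-V}(r)+\rho_\alpha(d-p,e-r)\}. \tag{2.9}$$

*Moreover, with $\Delta_\alpha(V)=\alpha I+(\alpha-1)^2V(I-V)$ and $u=(I-V)d+Ve$,*

$$Q_\alpha(V,V;d,e)=(\alpha^2-1)\langle\Delta_\alpha(V)^{-1}u,u\rangle. \tag{2.10}$$

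*Proof.* Along an eigenvector of $W$ with eigenvalue $t$, put $s=1-t$. There $\omega_W(p)=(s/t)p^2$, read as the constraint $p=0$ when $t=0$. The minimum of $(s/t)p^2+\alpha(w-p)^2$ over $p$ is $\alpha sw^2/(s+\alpha t)$. Hence

$$\min_p\{\omega_W(p)+\alpha\|w-p\|^2\}=\alpha\langle\varphi_\alpha(I-W)w,w\rangle.$$

Applying this to $W$ and to $I-V$, and using (2.1), we get (2.9).

For (2.10), diagonalize $V$. The claim becomes the scalar identity

$$2de-\frac{d^2+e^2}\alpha+\frac{t(d-\alpha e)^2}{\alpha(t+\alpha s)}+\frac{s(e-\alpha d)^2}{\alpha(s+\alpha t)}=\frac{(\alpha^2-1)(sd+te)^2}{(t+\alpha s)(s+\alpha t)}.$$

It is checked by comparing the coefficients of $d^2$, $de$ and $e^2$. The last denominator equals $\alpha+(\alpha-1)^2st$. $\square$

**Definition 2.2.** *Let $\mathcal V$ be the set of all limits of $P'(z_k)$, where $z_k\to z^*$ through points of differentiability. Put*

$$\kappa(p)=\min_{W\in\mathcal V}\omega_W(p),\qquad\kappa^*(r)=\min_{V\in\mathcal V}\omega_{I-V}(r),$$

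$$\Theta(d)=2\langle d,Ad\rangle+\kappa(d)+\kappa^*(Ad).$$

*We write $\Theta>0$ if $\Theta(d)\in(0,+\infty]$ for all $d\ne0$. This is condition (1.3).*

The set $\mathcal V$ is nonempty and compact. So the minima are attained, and $\kappa,\kappa^*$ are nonnegative, even and lower semicontinuous. By the mean value theorem for Lipschitz maps [1, Proposition 2.6.5], $\mathcal V$ is a singleton exactly when $P$ is strictly differentiable at $z^*$.

Differentiating $P(T_\lambda z)=P(z)$ and $P(\lambda z)=\lambda P(z)$ at $\lambda=1$ gives $P'(z)(z-P(z))=0$ and $P'(z)z=P(z)$. In the limit,

$$VF(x^*)=0,\qquad Vx^*=x^*\qquad\text{for all }V\in\mathcal V. \tag{2.11}$$

Finally, consider the change of variables belonging to $G=C^TC$. By Lemma 2.1, formula (2.3) with $\lambda=1$ maps $\mathcal V$ bijectively onto the corresponding set of the new problem. By (2.8),

$$\omega_{\tilde V}(Cp)=\omega_V(p),\qquad\omega_{I-\tilde V}(C^{-T}r)=\omega_{I-V}(r).$$

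The new Jacobian is $C^{-T}AC^{-1}$, so $\tilde\Theta(Cd)=\Theta(d)$. Thus the signs taken by $\Theta$, and the property that $\mathcal V$ is a singleton, do not depend on $G$.

## 3. Convexity of the unconstrained problem

Define

$$h_\alpha(d)=\min_{V,W\in\mathcal V}Q_\alpha(V,W;d,Ad),\qquad m(\alpha)=\min_{\|d\|=1}h_\alpha(d). \tag{3.1}$$

We first show that $m(\alpha)$ is the exact modulus of convexity.

**Theorem 3.1.** *Let $\alpha>1$. Then $M(\cdot,\alpha)$ is stably $\mu$-convex at $x^*$ for every $\mu<m(\alpha)$, and for no $\mu>m(\alpha)$.*

*Proof.* Call $(x,q)$ regular if $P$ is differentiable at $z_1$ and $z_2$. Since $(x,q)\mapsto(z_1,z_2)$ is bi-Lipschitz, almost every pair near $(x^*,0)$ is regular. As a regular pair tends to $(x^*,0)$, the distances of $P'(z_1)$ and $P'(z_2)$ from $\mathcal V$ tend to zero. Also $F'(x)\to A$ and $p_2-p_1\to0$.

Let $\mu<m(\alpha)$. By (2.7), there is $\epsilon>0$ such that

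$$\liminf_{t\to0}t^{-1}\langle\nabla M_q(x+td)-\nabla M_q(x),d\rangle\ge\mu\|d\|^2$$

for all $d$ and all regular pairs with $\|x-x^*\|<\epsilon$ and $\|q\|<\epsilon$. By Fubini's theorem, for almost every such $q$ the Lipschitz map $\nabla M_q$ has derivative $\succeq\mu I$ almost everywhere in $B(x^*,\epsilon)$. Mollification shows that $M_q-\frac\mu2\|\cdot\|^2$ is convex there. By continuity in $q$, this holds for all $\|q\|<\epsilon$.

Conversely, suppose that $M$ is stably $\mu$-convex, and let $V,W\in\mathcal V$. Let $z_1,z_2\to z^*$ with $P'(z_1)\to V$ and $P'(z_2)\to W$. The corresponding pairs $(x,q)$ tend to $(x^*,0)$, so eventually the quotient in (2.7) is at least $\mu\|d\|^2$ for small $t$. In the limit, $Q_\alpha(V,W;d,Ad)\ge\mu\|d\|^2$. Hence $m(\alpha)\ge\mu$. $\square$

By (2.9),

$$h_\alpha(d)=\min_{p,r}\{2\langle p,r\rangle+\kappa(p)+\kappa^*(r)+\rho_\alpha(d-p,Ad-r)\}\le\Theta(d). \tag{3.2}$$

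Here $\alpha$ occurs only as a penalty parameter. This leads to our main result.

**Theorem 3.2.** *Let $X$ be a closed convex cone, let $x^*$ solve (1.1), and let $F'$ be Lipschitz near $x^*$. For each metric $G$ there is $\alpha_*(G)\in[1,\infty]$ such that $M(\cdot,\alpha)$ is stably strongly convex at $x^*$ exactly when $\alpha>\alpha_*(G)$. Furthermore:*

*(i) $\alpha_*(G)<\infty$ if and only if $\Theta>0$. In that case $M(\cdot,\alpha)$ is not stably convex for any $\alpha\in(1,\alpha_*(G))$.*

*(ii) $\alpha_*(G)=1$ for every $G$ if and only if $\mathcal V=\{V\}$ is a singleton and $J=I-V+VA$ is nonsingular. In that case, for $G=I$,*

$$\nabla^2M(x^*,\alpha)=(\alpha^2-1)J^T\Delta_\alpha(V)^{-1}J. \tag{3.3}$$

*(iii) If $\Theta(d)<0$ for some $d$, then $M(\cdot,\alpha)$ is not stably quasiconvex at $x^*$ for any $\alpha>1$ and any $G$.*

*Proof.* By the end of Section 2, we may take $G=I$ except in (ii). By Theorem 3.1, stable strong convexity means $m(\alpha)>0$. The function $m$ is continuous by (3.1) and nondecreasing by (3.2). This gives the threshold $\alpha_*$.

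(i) If $m(\alpha)>0$, then $\Theta>0$ by (3.2).

Suppose instead that $m(\alpha)\le0$ for all $\alpha$. Take $\alpha_k\to\infty$ and unit vectors $d_k\to d$ with $h_{\alpha_k}(d_k)\le0$. Write the minimizer in (3.2) as $(d_k-a_k,Ad_k-b_k)$. Then

$$\begin{aligned}&2\langle d_k,Ad_k\rangle-2\langle Ad_k,a_k\rangle-2\langle d_k,b_k\rangle+\alpha_k(\|a_k\|^2+\|b_k\|^2)\\&\qquad+\kappa(d_k-a_k)+\kappa^*(Ad_k-b_k)\le0.\end{aligned}$$

Since $\kappa,\kappa^*\ge0$, this forces $a_k,b_k\to0$. Dropping the term with $\alpha_k$ and using lower semicontinuity, we get $\Theta(d)\le0$. This proves the equivalence.

Now let $\Theta>0$, and suppose that $M(\cdot,\alpha)$ is stably convex, so that $h_\alpha\ge0$. Let $\beta>\alpha$ and $d\neq0$, and let $(p,r)$ attain $h_\beta(d)$ in (3.2). If $(p,r)=(d,Ad)$, then $h_\beta(d)=\Theta(d)>0$. Otherwise

$$h_\beta(d)\ge h_\alpha(d)+(\beta-\alpha)(\|d-p\|^2+\|Ad-r\|^2)>0.$$

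Thus $m(\beta)>0$ for every $\beta>\alpha$, which means $\alpha\ge\alpha_*$.

(ii) Let $\mathcal V=\{V\}$. Then $P'(z^*)=V$, so $\nabla\psi_\alpha$ is differentiable at $(x^*,F(x^*))$, where it vanishes. Hence (2.10) gives (3.3). It also shows that $m(\alpha)>0$ for one $\alpha$, or for all $\alpha>1$, exactly when $J$ is nonsingular. By (i), this is equivalent to $\Theta>0$. That condition and the singleton property are independent of $G$, so sufficiency follows.

Conversely, let $\alpha_*(G)=1$ for all $G$. Choose $G=\gamma I$, where $\gamma>0$ is not an eigenvalue of $A$. In the new variables the Jacobian is $\tilde A=A/\gamma$, and $I-\tilde A$ is nonsingular. Letting $\alpha\downarrow1$ in (2.5), we find

$$0\le Q_1(\tilde V,\tilde W;d,\tilde Ad)=\langle(\tilde V-\tilde W)(I-\tilde A)d,(I-\tilde A)d\rangle$$

for all $d$ and all $\tilde V,\tilde W\in\tilde{\mathcal V}$. Exchanging $\tilde V$ and $\tilde W$ gives $\tilde V=\tilde W$. So $\mathcal V$ is a singleton, and $J$ is nonsingular by the preceding paragraph.

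(iii) Fix $\alpha$, put $e=Ad$, and choose $V,W\in\mathcal V$ with

$$2\langle d,e\rangle+\omega_W(d)+\omega_{I-V}(e)<0. \tag{3.4}$$

Then $\langle d,e\rangle<0$, and $Q_\alpha(V,W;d,e)<0$ by (2.9). Also $d$ lies in the range of $W$, hence in $\operatorname{span}X$, and $e$ lies in the range of $I-V$. By (2.11), $d\perp F(x^*)$ and $e\perp x^*$.

We shall find pairs $(x,q)$ arbitrarily near $(x^*,0)$ such that $M_q$ has a strict local maximum at $x$ along some line. This rules out quasiconvexity. Choose $z_k,z_k'\to z^*$ with $P'(z_k)\to V$ and $P'(z_k')\to W$. Then choose positive $\tau_k\to0$ with $\|z_k-z^*\|+\|z_k'-z^*\|=o(\tau_k)$. In each case below, $(x,q)$ is specified by its coordinates (2.4).

*Case 1: $F(x^*)\ne0$.* Take the coordinates $(z_k,T_{1+\tau_k}(z_k'))$. By Lemma 2.1, the derivatives of $P$ at these points tend to $V$ and $W$. By (2.6),

$$\tau_k^{-1}\nabla M_q(x)\to-F(x^*).$$

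So the projection $d_k$ of $d$ onto $\nabla M_q(x)^\perp$ tends to $d$. The derivative of $t\mapsto M_q(x+td_k)$ vanishes at $0$. By (2.7), for large $k$ it has the sign of $-t$ for small $t\ne0$. This gives the strict local maximum.

*Case 2: $F(x^*)=0$, and $\langle\cdot,e\rangle$ takes both signs on $X$.* Choose $a_\pm$ in the relative interior $\operatorname{ri}X$ with $\pm\langle a_\pm,e\rangle>0$. Take the coordinates $(z_k,x^*+\tau_ka)$, with $a$ in the segment $[a_-,a_+]$. By (2.6),

$$\tau_k^{-1}\langle\nabla M_q(x),d\rangle\to\langle a,e\rangle$$

uniformly in $a$. For large $k$ we may therefore choose $a$ so that $\langle\nabla M_q(x),d\rangle=0$.

The point $x^*+\tau_ka$ lies in $\operatorname{ri}X$, where the derivative of $P$ is the projector $W_0$ onto $\operatorname{span}X$. Since $\omega_{W_0}(d)=0$, (2.9) and (3.4) give $Q_\alpha(V,W_0;d,e)<0$. We conclude by (2.7), as in Case 1.

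*Case 3: $F(x^*)=0$, and $\langle\cdot,e\rangle$ has one sign on $X$.* Replacing $d$ by $-d$ if necessary, assume $e\in X^*$. Fix $a\in\operatorname{ri}X$. Since $e$ is not orthogonal to $\operatorname{span}X$, we have $\langle a,e\rangle>0$. Take the coordinates $(x^*-\tau e,\ x^*+\tau sa)$ with $\tau,s>0$. Then

$$p_1=x^*,\qquad v_1=-\tau e,\qquad p_2=x^*+\tau sa,\qquad v_2=0,$$

and

$$\tau^{-1}\langle\nabla M_q(x),d\rangle=\langle e,d\rangle+s\langle a,F'(x)d\rangle.$$

For every small $\tau$, this vanishes at some $s$ in a fixed compact subinterval of $(0,\infty)$.

Put $y=F(x)-q$ and $\eta(t)=F(x+td)-F(x)-te$. For small $|t|$, the pair $(p_2+td,(\tau+t)e)$ is admissible in (2.2). Hence

$$M_q(x+td)\le u(t):=\langle p_2+td,(\tau+t)e\rangle+\tfrac12\rho_\alpha(x-p_2,\ y-\tau e+\eta(t)).$$

Equality holds at $t=0$, so $u'(0)=\langle\nabla M_q(x),d\rangle=0$. The quantities $x-p_2$, $y-\tau e$ and $F'(x)-A$ are $O(\tau)$, and $\eta(t)=t(F'(x)-A)d+O(t^2)$. Therefore, for $|t|\le\tau$,

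$$u(t)=u(0)+t^2\big(\langle d,e\rangle+O(\tau)\big).$$

Since $\langle d,e\rangle<0$, we again have a strict local maximum for small $\tau$. $\square$

Condition (1.3) also gives information for every $\alpha>1$, with less smoothness.

**Corollary 3.1.** *Let $F$ be merely differentiable at $x^*$, and let $\Theta>0$. Then for every $\alpha>1$ and every $G$ there is $c>0$ with $M(x,\alpha)\ge c\|x-x^*\|^2$ near $x^*$.*

*Proof.* We may take $G=I$. Apply Theorem 3.2 to $\bar F(x)=F(x^*)+A(x-x^*)$. For some $\beta\ge\alpha$, the function $\psi_\beta(x,\bar F(x))$ is strongly convex near its minimizer $x^*$, and so it grows quadratically. By (2.2), $\psi_\alpha\ge\frac{\alpha-1}{\beta+1}\psi_\beta$. Also by (2.2), $\sqrt{\psi_\alpha}$ is Lipschitz, being a minimum of uniformly Lipschitz functions. The claim follows from $F(x)-\bar F(x)=o(\|x-x^*\|)$. $\square$

We now recover the theorem of Peng and Yuan. Let $N$ and $N_1$ be the subspaces of two-sided feasible directions of $X$ at $x^*$ and of $X^*$ at $F(x^*)$. Their strict complementarity condition is equivalent to $N_1=N^\perp$ [10, Lemma 3.4]. Assume this, and let $V$ be the projector onto $N$. For $z$ near $z^*$ we have $Vz\in X$ and $Vz-z\in X^*$, so $P(z)=Vz$. Thus $\mathcal V=\{V\}$, and their rank condition says exactly that $J$ is nonsingular.

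Hence [10, Theorem 3.2] follows from Theorem 3.2(ii), applied to $\bar F$, and Corollary 3.1. Since $V^2=V$ in their setting, (3.3) reduces to their formula (3.33). The case of a positive definite Jacobian is also covered, because $\Theta(d)\ge2\langle d,Ad\rangle$.

For the usual cones, the minimization over $\mathcal V$ can be carried out explicitly. Let $K$ be a pointed closed convex cone. Write $D=\operatorname{span}K$, let $\Pi$ be the projector onto $D$, and put $K^+=K^*\cap D$. Let $\mathcal V_K$ be the set of limits of derivatives of $P_K$ at points tending to $0$.

**Definition 3.1.** *The cone $X$ splits at $z^*$ if there are such a cone $K$ and a symmetric matrix $V_0$ with $V_0\Pi=0$, for which*

$$P(z^*+u)=x^*+V_0u+P_K(u)+o(\|u\|),\qquad\mathcal V=V_0+\mathcal V_K.$$

This property is preserved under Cartesian products, and it holds in the following cases.

(a) *$X$ is polyhedral, or $X$ is arbitrary and $z^*=0$.* Then $P(z^*+u)=x^*+P_{\mathcal C}(u)$ for small $u$, where $\mathcal C$ is the intersection of $F(x^*)^\perp$ with the tangent cone of $X$ at $x^*$. For polyhedra see [2, Section 4.1]. Take for $V_0$ the projector onto $\Lambda=\mathcal C\cap(-\mathcal C)$, and put $K=\mathcal C\cap\Lambda^\perp$.

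(b) *$X$ is the positive semidefinite cone.* Work in an eigenbasis of $z^*$, with eigenvalues $\zeta_i$. Let $V_0$ multiply the $(i,j)$ entry by $(\zeta_i^++\zeta_j^+)/(|\zeta_i|+|\zeta_j|)$, with $0/0=0$. Let $K$ consist of the positive semidefinite matrices supported on $\ker z^*$. The two requirements are then the known formulas for the directional derivative and the limiting Jacobians of $P$; see [7].

(c) *$X$ is a second-order cone.* By the explicit formula for $P$, it is smooth away from the boundaries of $X$ and $-X$, and there $K=\{0\}$. At nonzero points of these boundaries, $K$ is a ray, and $V_0=I-\Pi$ or $V_0=0$ respectively. The origin is covered by (a).

**Theorem 3.3.** *Suppose that $X$ splits at $z^*$, and put $R=I-\Pi-V_0+V_0A$.*

*(i) The modulus $m(\alpha)$ is the least eigenvalue of the quadratic form*

$$h_\alpha(d)=(\alpha^2-1)\langle\Delta_\alpha(V_0)^{-1}Rd,Rd\rangle+2\langle\Pi d,\Pi Ad\rangle-\frac{\|\Pi d\|^2+\|\Pi Ad\|^2}\alpha. \tag{3.5}$$

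*(ii) If $Rd$ lies in the range of $V_0-V_0^2$, then, with $\dagger$ denoting the pseudoinverse,*

$$\Theta(d)=2\langle\Pi d,\Pi Ad\rangle+\langle(V_0-V_0^2)^\dagger Rd,Rd\rangle. \tag{3.6}$$

*Otherwise $\Theta(d)=+\infty$.*

*(iii) Suppose that some $d_0$ satisfies*

$$\Pi(\alpha d_0-Ad_0)\in\operatorname{ri}K,\qquad\Pi(\alpha Ad_0-d_0)\in\operatorname{ri}K^+. \tag{3.7}$$

*Then $m(\alpha)$ is also the exact modulus of the unperturbed function: for $\mu>m(\alpha)$, the function $M(\cdot,\alpha)-\frac\mu2\|\cdot\|^2$ is convex on no neighborhood of $x^*$.*

*Proof.* Every $U\in\mathcal V_K$ satisfies $0\preceq U\preceq\Pi$. The cones $K$ and $K^+$ have nonempty interior in $D$. We have $P_K(u)=\Pi u$ if $\Pi u\in K$, and $P_K(u)=0$ if $-\Pi u\in K^+$. So $0$ and $\Pi$ belong to $\mathcal V_K$.

Since $\omega_V$ is nonincreasing in $V$, it follows that $\kappa=\omega_{V_0+\Pi}$ and $\kappa^*=\omega_{I-V_0}$. By (2.9),

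$$h_\alpha(d)=Q_\alpha(V_0,V_0+\Pi;d,Ad).$$

Evaluating this by (2.10) on $D^\perp$ and by (2.5) on $D$ gives (i).

For (ii), put $e=Ad$. The subspace $D$ contributes $2\langle\Pi d,\Pi e\rangle$ to $\Theta(d)$. An eigenvector of $V_0$ in $D^\perp$ with eigenvalue $t=1-s\in(0,1)$ contributes, in the corresponding coordinates,

$$2de+\frac std^2+\frac tse^2=\frac{(sd+te)^2}{st}.$$

If $t\in\{0,1\}$, it contributes $0$ when $sd+te=0$ and $+\infty$ otherwise. This proves (ii).

For (iii), let $\lambda>0$. The directional derivative of $T_\lambda$ at $z^*$ acts as $V_0+\lambda(I-V_0)$ on $D^\perp$ and as $P_K+\lambda(I-P_K)$ on $D$. It is therefore onto. Since $P\circ T_\lambda=P$ and $P$ is Lipschitz, the directional derivative of $P$ at $x^*-\lambda F(x^*)$ is $u\mapsto\varphi_\lambda(V_0)u+P_K(u)$. By (2.6), the limit

$$g(d)=\lim_{t\downarrow0}t^{-1}\nabla M(x^*+td,\alpha)$$

exists for every $d$.

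For $d$ near $d_0$, (3.7) shows that the directional derivatives of $p_1$ and $p_2$ are

$$\varphi_\alpha(V_0)(d-\alpha Ad)\qquad\text{and}\qquad\varphi_{1/\alpha}(V_0+\Pi)(d-Ad/\alpha).$$

These are the linear maps that produce $Q_\alpha(V_0,V_0+\Pi;\cdot,\cdot)$ in Lemma 2.2. Hence $g=\frac12\nabla h_\alpha$ near $d_0$. If $M-\frac\mu2\|\cdot\|^2$ is convex near $x^*$, then $g-\mu I$ is monotone, and so $m(\alpha)\ge\mu$. $\square$

Condition (3.7) holds for every $\alpha>1$ if $d\mapsto(\Pi d,\Pi Ad)$ maps onto $D\times D$. It holds for all large $\alpha$ under the strict feasibility condition that $\Pi d_0\in\operatorname{ri}K$ and $\Pi Ad_0\in\operatorname{ri}K^+$ for some $d_0$. In both situations, $M(\cdot,\alpha)$ itself is strongly convex near $x^*$ for all large $\alpha$ if and only if $\Theta>0$.

Some such assumption is needed. For $X=R_+$ and $F(x)=-x$, we have $M(x,\alpha)=\frac{\alpha^2-1}{2\alpha}x^2$, although $\Theta(d)=-2d^2$.

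**Corollary 3.2.** *(i) For polyhedral $X$, we have $\Theta>0$ if and only if $\langle d,Ad\rangle>0$ for every nonzero $d\in\operatorname{span}\mathcal C$ with $Ad\perp\Lambda$.*

*(ii) For any $X$, if $A$ is symmetric positive semidefinite, then $\Theta>0$ if and only if $I-V+VA$ is nonsingular for every $V\in\mathcal V$.*

*Proof.* (i) Apply (3.6) in case (a), where $V_0=V_0^2$.

(ii) All three terms of $\Theta$ are nonnegative. So $\Theta(d)=0$ exactly when $Ad=0$ and $Vd=d$ for some $V\in\mathcal V$, and then $(I-V+VA)d=0$. Conversely, this equation gives $d=V(d-Ad)$. By (2.8), $0\le\omega_V(d)=-\langle d,Ad\rangle$. Hence $Ad=0$ and $Vd=d$. $\square$

For the NCP, let $B=\{i:x_i^*>0\}$ and $Z=\{i:x_i^*=F_i(x^*)=0\}$. The condition in (i) says that $A_{BB}$ is nonsingular and that $A_{ZZ}-A_{ZB}A_{BB}^{-1}A_{BZ}$ has a positive definite symmetric part.

## 4. Examples

The following examples are exact calculations with $G=I$. The first two are test problems from [10].

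**Problem 1.** This is Problem 3 of [10]. Here $X=\{x\in R^5:\|(x_1,\dots,x_4)\|\le x_5\}$ and $F(x)=Ax-(1,0,0,0,0)^T$, with

$$A=\begin{pmatrix}10&-5&0&0&0\\1&5&0&0&0\\-3&-3&8&2&-1\\-4&-4&2&9&2\\-5&-5&-1&4&15\end{pmatrix}.$$

The symmetric part of $A$ is positive definite, so there is a unique solution and $\Theta>0$. We have $F(0)\notin X^*$. The zero of $F$ has $x_1=1/11$ and $x_5=12/605$, so it lies outside $X$. Hence $x^*$ and $F(x^*)$ are both nonzero.

It follows that $N$ and $N_1$ are lines, and the strict complementarity condition of [10] fails. However, $P$ is smooth near $z^*$. By Theorem 3.2, $M(\cdot,\alpha)$ is stably strongly convex at $x^*$ for every $\alpha>1$.

**Problem 2.** Problem 1 of [10] is an NCP with the degenerate solution $x^*=(\sqrt6/2,0,0,1/2)$, for which $B=\{1,4\}$ and $Z=\{3\}$. The rows and columns $1,3,4$ of $A$ form the matrix

$$\begin{pmatrix}3\sqrt6&1&3\\3\sqrt6&2&9\\\sqrt6&2&3\end{pmatrix}.$$

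For $d=(1/(2\sqrt6),0,1,-5/6)$ we get $(Ad)_1=(Ad)_4=0$ and $(Ad)_3=-4$. Thus $\Theta(d)=-8$. The map $d\mapsto(d_3,(Ad)_3)$ is onto. By (3.2) and Theorem 3.3(iii), for every $\alpha>1$ the function $M(\cdot,\alpha)$ is nonconvex on every neighborhood of $x^*$.

**Problem 3.** Let $X$ be the cone of positive semidefinite $3\times3$ matrices, and put

$$x^*=\operatorname{diag}(1,0,0),\qquad F(x)=\operatorname{diag}(0,0,1)+A(x-x^*).$$

In the orthonormal coordinates $\xi=\sqrt2\,d_{13}$ and $\eta=d_{22}$, let $A(\xi,\eta)=(2\eta,\ 2\xi+c\eta)$. Let $A$ be the identity on the remaining entries. Then $A$ is symmetric and indefinite for every $c$, and $x^*$ is a degenerate solution.

Here $D$ is the $\eta$-axis, and $V_0=\frac12$ on the $\xi$-axis. By (3.6), $\Theta$ is finite only on the $(\xi,\eta)$-plane, where

$$\Theta=(\xi+2\eta)^2+2\eta(2\xi+c\eta)=(\xi+4\eta)^2+2(c-6)\eta^2.$$

So $M(\cdot,\alpha)$ is stably strongly convex for large $\alpha$ exactly when $c>6$. In this range neither strict complementarity nor monotonicity holds.

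The mapping $F$ is the gradient of a quadratic function. For its minimization over $X$, the strong second-order sufficient condition of [12] reduces to positive definiteness of $\xi^2+4\xi\eta+c\eta^2$, that is, to $c>4$. For $4<c<6$ this condition holds. Yet the map $d\mapsto(\eta,2\xi+c\eta)$ is onto, so Theorem 3.3(iii) shows that $M(\cdot,\alpha)$ is nonconvex near $x^*$ for every $\alpha>1$. By Corollary 3.2(i), this gap between the two conditions cannot occur for a polyhedral cone.
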